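# How Many Polar Matrices Do Time-Varying Channels Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang and Guruswami asked how many matrices must be prepared in advance to polarize channels at a given speed. We study this question when each of the $N$ channel uses is an arbitrary, independent BMS channel. The matrices are fixed first; the choice among them and the frozen set may depend on the channel sequence. In this setting, Kronecker powers have no finite scaling exponent under successive cancellation. We show that there exist $m\le\sqrt N$ polar matrices, built from one large constant-size kernel and fixed interleavers between layers, that come within $O(N^{\varepsilon}(mN)^{-1/3})$ of the average capacity of every sequence. Thus one matrix attains any scaling exponent above $3$, and $\sqrt N$ matrices attain any exponent above $2$. The exponent $1/2$ in this count is sharp. For $\rho<1/2$, no list of $N^\rho$ polar matrices with constant-size kernels has scaling exponent below $20/(9+2\rho)>2$ under successive cancellation.

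## I. Introduction

A polar code [1] is assembled from a small gadget. Take an invertible $\ell\times\ell$ binary matrix $G$, the *kernel* [2]. Let $U$ be uniform on $\mathbb F_2^\ell$, send $X=UG$ through $\ell$ independent binary memoryless symmetric (BMS) channels, and receive $Y$. The $r$th output of the gadget is the channel $U_r\to(Y,U_{<r})$. We call the gadget a *gate*.

Layers of gates make almost every channel nearly noiseless or nearly useless. A construction has *scaling exponent* $\mu$ if its gap to capacity at length $N$ is $O(N^{-1/\mu})$. No code beats $\mu=2$, and large kernels approach this value [3]–[6].

Wang and Guruswami [7] observed that the constructions for general channels tailor their kernels to the channel, which is an obstacle to fixed hardware. They bounded the number of kernels by $O(\ell^{3/\mu-1})$. They also anticipated that the best exponent is incompatible with a short list, but gave no lower bound.

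We ask their question for *time-varying* channels. The $j$th code bit passes through $W_j$, where $W_1,\dots,W_N$ are arbitrary independent BMS channels known at both ends. The target is their average capacity. This model covers parallel subcarriers, nonuniform memory cells, and arbitrary puncturing.

Alsan and Telatar [8] proved that Arıkan's transform polarizes such sequences, but not at polynomial speed. Mahdavifar [9] obtained $\mu\le8.54$, and $\mu\le7.34$ for erasure channels, by permuting the channels between layers. His permutations are tailored to the sequence. Permutations drawn from common randomness are used in [10]. To our knowledge, no single fixed transform was known to have a finite scaling exponent in this model.

We allow permutations between layers, but they must be prepared in advance.

**Definition 1 (polar matrix).** A *column* is a list of independent channels. The *root* column is $W_1,\dots,W_N$, where $N=\ell^n$. A *wiring* partitions the positions of a column into ordered $\ell$-tuples. Each tuple enters a gate, and the $r$th outputs of these gates form the $r$th *child* column. This is repeated until the columns have length one; those are the *leaves*. A wiring for every column and a kernel for every gate define an invertible $N\times N$ matrix, called a *polar matrix*.

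Every polar matrix has an encoder and a successive cancellation (SC) decoder with $O_\ell(N\log N)$ operations. Write $H$ for the conditional entropy of a channel, and call a leaf *unpolarized* if $N^{-2}<H<1-N^{-2}$. Put information on the leaves with $H\le N^{-2}$. The SC error probability is then at most $1/N$, and the gap to capacity is at most $N^{-2}$ plus the fraction of unpolarized leaves.

Logarithms are binary, and $\alpha:=\log\log\ell/\log\ell$.

**Theorem 2 (main).** For every sufficiently large power of two $\ell$, there is a kernel $G$ with the following property. For every $N=\ell^n$ and $1\le m\le\sqrt N$, there exist $m$ polar matrices, all of whose gates use $G$, such that on every sequence of $N$ BMS channels one of them leaves at most a fraction
$$O_\ell\big(N^{C\alpha}(mN)^{-1/3}\big)$$
of its leaves unpolarized. Here $C$ is an absolute constant.

**Theorem 3 (converse).** Fix $\ell\ge2$ and let $N=\ell^n$ be large. Take any $m\le\sqrt N$ polar matrices, with arbitrary wirings and an arbitrary $\ell\times\ell$ kernel at each gate. There is a sequence of erasure channels on which each of them has leaf entropies satisfying
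$$\frac1N\sum_iH_i(1-H_i)=\Omega_\ell\left(\frac{(N/m^2)^{1/20}}{\sqrt{N\log N}}\right).$$

On erasure channels, an SC decoder with error probability $1/N$ can use only leaves with $H_i\le2/N$. Its gap to capacity is therefore at least the left side minus $4/N$.

The theorems have three consequences.

- One fixed matrix achieves scaling exponent $3+O(\alpha)$ on all sequences, while no single polar matrix goes below $20/9$.
- For $2\le\mu\le3$, a list of $N^{3/\mu-1}$ matrices achieves $\mu+O(\alpha)$. This is the exponent of [7], but here it counts whole $N\times N$ transforms.
- To approach $\mu=2$, a list of size $\sqrt N$ suffices, and one of size $N^\rho$ with $\rho<1/2$ does not. So the conflict anticipated in [7] does occur for time-varying channels.

The construction gives the $\ell$ children of a column different wirings. An adversary can arrange the channels so that one layer makes no progress. But then the children resemble one another, and their wirings cannot all be defeated at once.

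Bundles and hitting sets come from [7], and reducing a random construction to a short list goes back to Ahlswede [11]. Expanders play a related role in sorting networks [12] and multibutterflies [13].

Section II explains why Kronecker powers fail. Section III bundles channels. Sections IV and V choose the kernel and the wirings. Sections VI and VII prove Theorem 2, and Section VIII proves Theorem 3.

## II. Why Kronecker Powers Fail

Apply any invertible matrix to independent BMS channels with entropies $H_j$, and let $h_r$ be the output entropies. We use the following standard facts [1], [2], [14].

- **(F1)** The outputs are BMS channels, and $\sum h_r=\sum H_j$.
- **(F2)** Degrading an input decreases no $h_r$. Hence making input $j$ noiseless moves each $h_r$ by at most $H_j$, and making it useless moves each $h_r$ by at most $1-H_j$.
- **(F3)** Erasure inputs give erasure outputs. Whether an output is erased is a monotone function of the erasure pattern. The numbers of erased inputs and erased outputs are always equal.
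- **(F4)** A channel of entropy $H$ can be degraded to $\mathrm{BSC}(p)$ for any $p\in[H/2,1/2]$. It is a degradation of any erasure channel that reveals its input with probability at least $2\sqrt{1-H}$.

A mediocre channel that meets only extreme channels passes through a gate unchanged. This difficulty is familiar from [8], [9]. In a Kronecker power it can occur at every layer.

**Proposition 4.** For every kernel $G$ and every $n$, there is a sequence of erasure channels for which a fraction $\Omega(1/(\ell\sqrt n))$ of the leaves of $G^{\otimes n}$ equal $\mathrm{BEC}(1/2)$.

*Proof:* Number the inputs of $G$ so that the leading principal minors of $G^{-1}$ are nonzero. Erasing exactly the first $r$ inputs then erases exactly the first $r$ outputs.

Index positions by $(j_1,\dots,j_n)\in[\ell]^n$. Make a position useless, $\mathrm{BEC}(1/2)$, or noiseless according as $\sum j_t$ is below, equal to, or above a number $s$. Each layer acts along one coordinate and preserves this arrangement. By Chebyshev's inequality, some $s$ is attained by a fraction $\Omega(1/(\ell\sqrt n))$ of the positions. ∎

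A fixed interleaver in front of $G^{\otimes n}$ does not help, since the adversary can permute the sequence accordingly.

## III. Bundling Channels by Mutual Information

We will take union bounds over tuples of channels, so we need far fewer bundles than [7] uses. The next lemma applies the classical covering argument for analytic functions [15].

**Lemma 5.** For $0<\varepsilon<1/2$, there is a set $\mathcal N(\varepsilon)$ of $2^{O(\log^3(1/\varepsilon))}$ BMS channels in which every BMS channel $W$ has a *representative* $W'$ with the following property. For any invertible matrix and any other BMS inputs, replacing an input $W$ by $W'$ moves every output entropy by at most $\varepsilon$.

*Proof:* Write $W$ as a mixture of channels $\mathrm{BSC}((1-T)/2)$. Put $g_W(v):=\mathbb E\,h_2((1-vT)/2)$, where $h_2$ is the binary entropy function. An input of bias $v\in[0,1]$ has mutual information $g_W(v)-g_W(1)$ with the output.

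We have $h_r=H(X\mid Y,U_{<r})-H(X\mid Y,U_{\le r})$. For $S=U_{<r}$ or $U_{\le r}$,
$$H(X\mid Y,S)=H(X\mid Y_{\ne j},S)-I(X_j;Y_j\mid Y_{\ne j},S).$$
If input $j$ is $W$, the last term averages $g_W(v)-g_W(1)$ over a law of $v$ that does not depend on $W$. So it suffices to approximate $g_W$ uniformly within $\varepsilon/4$.

The Taylor series of $h_2$ shows that $g_W$ is analytic and bounded by $2$ in the unit disc. For $0\le i<b$, expand it in the variable $z=2^i(v-1+2^{-i})$. The coefficients are at most $2$ in absolute value. The first $b$ of them, each to $b$ bits, determine $g_W$ within $O(2^{-b})$ on $[1-2^{-i},1-2^{-i-1}]$. On $[1-2^{-b},1]$, the function varies by $O(b2^{-b})$.

Thus $O(b^3)$ bits determine $g_W$ within $O(b2^{-b})$. Take $b=O(\log(1/\varepsilon))$, bundle the channels that produce the same bits, and select one channel from each bundle. ∎

## IV. One Kernel for All Tuples

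Through Section VII, $\ell$ is a large power of two and $L:=\log\ell$, so that $\ell^\alpha=L$. We write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$. Losing such a factor at every layer costs $N^{O(\alpha)}$ in total.

An ideal gate with total input entropy $k$ would output $k$ useless channels followed by noiseless ones. We bound the deviation from this ideal by the distance of the inputs from a *pattern* $\pi\in\{0,1\}^\ell$, plus a cost that is small for most patterns.

**Theorem 6.** There are a kernel $G$ and a cost $A:\{0,1\}^\ell\to[0,\infty)$, zero on the two constant patterns, with these properties.

(a) The average of $2^{A(\pi)}$ over the patterns of any given weight is at most $\ell^2$. In particular, $A(\pi)\le3L\min(|\pi|,\ell-|\pi|)$.

(b) Take any $\ell$ BMS inputs and any pattern $\pi$. Let $k$ be a nearest integer to $\sum H_j$, and put
$$e_r:=\big|h_r-\mathbf 1[r\le k]\big|^\alpha,\qquad \beta:=A(\pi)+\sum_j|H_j-\pi_j|^\alpha .$$
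Then $e_r\lesssim\beta$ for all $r$. Moreover, there is $R\subseteq[\ell]$ such that
$$\sum_{r\in R}(1+|r-k|)\lesssim1+\beta,\qquad e_r\lesssim\beta/\ell^2\quad\text{for } r\notin R.$$

Since $e_r\le1$, part (b) implies
$$\sum_r(1+|r-k|)\,e_r\lesssim\beta.\tag{1}$$

*Proof:* Choose $G$ uniformly among invertible matrices. Let $g_r$ be the rows of $G$ and $a_r$ the columns of $G^{-1}$. Set $\tau:=\ell^{-2/\alpha}$, so that $\tau^\alpha=\ell^{-2}$ and $\tau\ge2^{-L^2}$.

A *test of size $D$* for $\pi$ is a tuple of channels in which $D$ chosen coordinates carry members of $\mathcal N(\tau/2\ell)$. The remaining coordinates are filled in one of two ways.

| | $\pi_j=0$ | $\pi_j=1$ |
|---|---|---|
| degraded test | $\mathrm{BSC}(\ell^{-2})$ | useless |
| upgraded test | noiseless | $\mathrm{BEC}(1-\ell^{-2})$ |

Each pattern has at most $2\cdot2^{\nu D}$ tests of size $D$, where $\nu\lesssim1$ by Lemma 5.

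*Step 1: One test.* Let $s$ be its total entropy, $w:=L^4\sqrt{D+1}$, and $\imath(x):=-\log\Pr[X=x\mid Y]$. Then
$$\Pr\big[|\imath(X)-s|>w\big]\le\tau^4.$$
Indeed, the $D$ chosen coordinates contribute independent terms with uniformly exponential tails, so Bernstein's inequality applies to them. Every other term is within $O(L/\ell^2)$ of its mean, except for a deviation of $O(L)$ with probability at most $\ell^{-2}$. More than $4L^2$ exceptions occur with probability at most $\ell^{-4L^2}$.

For $r\ge s+3w$, let $q_r$ be the probability that some $x\in X+g_r+\mathrm{span}(g_{>r})$ has $\imath(x)\le s+w$. Typical-set decoding and $h_2(p)\le2\sqrt p$ give $h_r\le2\sqrt{q_r+\tau^4}$. If the rows are drawn independently and uniformly, then
$$\mathbb E[q_r\mid g_{>r}]\le2^{s+w-r}.$$

For $r\le s-3w$, put
$$q_r:=\mathbb E_Y\sum_{u\in\mathbb F_2^{r-1}}\Big|\sum_{x:\ xa_{<r}=u,\ \imath(x)\ge s-w}2^{-\imath(x)}(-1)^{xa_r}\Big|.$$
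The mean absolute posterior bias of $U_r$ is at most $q_r+\tau^4$, so $1-h_r\le q_r+\tau^4$. If the columns are drawn independently and uniformly, Cauchy–Schwarz and Parseval give
$$\mathbb E[q_r\mid a_{<r}]\le2^{(r-s+w)/2}.$$

In both ranges, $|h_r-\mathbf 1[r\le s]|>\tau/2$ forces $q_r\ge\tau^4$. By Markov's inequality, the latter has conditional probability at most $2^{-|r-s|/4}$. Define
$$S:=\sum_{r:\ |r-s|\ge3w}|r-s|\cdot\mathbf 1\Big[\big|h_r-\mathbf 1[r\le s]\big|>\tau/2\Big],$$
and split it into the parts $S^+$ and $S^-$ from the two ranges.

Expose the rows backward for $S^+$ and the columns forward for $S^-$. Conditioning on invertibility costs a factor of at most $4$, so
$$\mathbb E\,2^{S^\pm/8}\le4\,(1+2^{-3w/8})^\ell\le8.$$
By Cauchy–Schwarz, $\mathbb E\,2^{S/16}\le8$.

*Step 2: All tests.* Let $A_0(\pi)\ge0$ be the maximum of $S/16-(\nu+1)D$ over all tests for $\pi$. Summing over tests gives $\mathbb E\,2^{A_0(\pi)}\le32$. Hence, with probability at least $1/2$, the average of $2^{A_0}$ is at most $64(\ell+1)$ at every weight.

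By a union bound, with probability $1-o(1)$ both $\mathrm{span}(g_r:r>L^4)$ and $\mathrm{span}(a_r:r\le\ell-L^4)$ have minimum distance at least $L^2$.

Fix $G$ with all these properties. Set $A:=A_0+1$ on nonconstant patterns. This proves (a), and $A_0\le2L$ on the constant patterns.

*Step 3: Part (b) when $\beta\ge L^{-5}$.* The number $D$ of inputs with $|H_j-\pi_j|>\ell^{-5}$ is at most $L^5\beta$. Replace these inputs by representatives, and fill the others as in the table. This gives two tests, each with $|s-k|\le2$.

By (F2), (F4), and Lemma 5, the true $h_r$ lies between its values in these tests, up to $\tau/2$. Let $R:=\{r:e_r>\tau^\alpha\}$. Every $r\in R$ is either within $3w+2$ of $k$ or counted in the sum $S$ of one of the tests. Therefore
$$\sum_{r\in R}(1+|r-k|)\lesssim w^2+D+A_0(\pi)\lesssim1+\beta.$$
The remaining claims follow from $1\lesssim\beta$.

*Step 4: Part (b) when $\beta<L^{-5}$.* Now $\pi$ is constant, $\eta:=\max_j|H_j-\pi_j|<\ell^{-5}$, and $k=|\pi|$. By (F1) and subadditivity of $t^\alpha$, we have $e_r\le\beta$.

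If $k=0$ and $r>L^4$, bounded-distance decoding of the hard decisions gives
$$h_r\le2(\ell\eta)^{L^2/4}\le\eta\tau.$$
If $k=\ell$ and $r\le\ell-L^4$, upgrade the inputs to erasure channels by (F4). Fewer than $L^2$ revealed inputs say nothing about $U_{\le r}$, so
$$1-h_r\le(2\ell\sqrt\eta)^{L^2}\le\eta\tau.$$
In both cases $e_r\le\beta/\ell^2$. Let $R$ consist of the remaining indices. ∎

## V. Wiring the Children Differently

Suppose a column has $M\ge\ell$ gates. Each child then has positions $[M]$, and we must choose $\ell$ wirings of this set.

For $f:[M]\to\mathbb R$ and a tuple $t$ of the $r$th wiring, let $f|_t$ be the list of values of $f$ on $t$, and let $P_rf(t)$ be their average. Means, variances, and $L^2$ norms refer to the uniform distribution on positions or on tuples.

An *interval family of density $p$* is a list $f_1,\dots,f_\ell:[M]\to\{0,1\}$ with two properties. All the functions vanish outside a common set of $pM$ positions, and for each $b$ the set $\{r:f_r(b)=1\}$ is an interval, possibly empty.

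**Theorem 7.** There are $\ell$ wirings such that every interval family of density $p$ satisfies
$$\sum_r\mathrm{Var}(P_rf_r)\lesssim p,\tag{2}$$
$$\sum_r\mathbb E_t\,A(f_r|_t)^2\lesssim\ell^2p.\tag{3}$$
The same bounds hold with $1-f_r$ in place of $f_r$.

*Proof:* Marcus, Spielman, and Srivastava [16] proved that every $\ell$-regular bipartite graph has a 2-lift whose new eigenvalues are at most $2\sqrt{\ell-1}$ in absolute value. Iterate this from $K_{\ell,\ell}$ until each side has $M$ vertices.

Identify the left side with $[M]$. The neighborhoods of the vertices in the $r$th right fiber partition $[M]$, and they form the $r$th wiring. A function that is constant on left fibers has constant $P_rf$. On the orthogonal complement, the eigenvalue bound applies. Hence, for every $f$,
$$\sum_r\mathrm{Var}(P_rf)\le4\|f\|^2.$$

To handle a family, we use the Rademacher–Menshov decomposition. Split each interval into at most $2L$ dyadic intervals, and let $u_I$ indicate the positions that use the dyadic interval $I$. Then $f_r=\sum_{I\ni r}u_I$ has $L+1$ terms, so
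$$\sum_r\mathrm{Var}(P_rf_r)\le4(L+1)\sum_I\|u_I\|^2\le8L(L+1)p.$$
This is (2).

If $p\le1/\ell$, Theorem 6(a) gives $A(f_r|_t)\lesssim\ell P_rf_r(t)$, and likewise for the complement. Since $\|P_rf_r\|^2\le\mathrm{Var}(P_rf_r)+p^2$, bound (3) follows from (2).

For $p>1/\ell$, order each of the $M$ tuples uniformly and independently. For a fixed family, the $M$ patterns are independent, and each is uniform given its weight. Put $A':=(A-3L)_+$. By Theorem 6(a), $\mathbb E\,2^{A'}\le1+1/\ell$, so
$$\Pr\Big[\sum_{r,t}A'(f_r|_t)\ge5LpM\Big]\le e^{M/\ell}\ell^{-5pM}\le(e\ell^{-5})^{pM}.$$
Including complements, there are at most $2\binom M{pM}\ell^{2pM}\le2(e\ell^3)^{pM}$ families of density $p$. The total failure probability is at most $\sum_{j\ge1}2(e^2/\ell^2)^j<1$.

So some ordering gives $\sum_r\mathbb E_tA'(f_r|_t)\le5L\ell p$ for all these families. Finally, $A^2\lesssim1+\ell A'$ and $\ell\le\ell^2p$, which gives (3). ∎

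## VI. Reaching Exponent 3

Give the root any wiring, and wire all children according to Theorem 7.

For a gate $b$, let $k_b$ and $e_r(b)$ be as in Theorem 6. Let $\beta_b$ be the least value of $\beta$ over all patterns, and let $R_b$ be the corresponding set. Define the *spread* of a column by averaging over its gates:
$$V:=\min_{\kappa\in\mathbb Z}\mathbb E_b\big[(k_b-\kappa)^2+\beta_b^2\big].$$
We always have $V\le2\ell^2$.

**Theorem 8.** If a column has at least $\ell$ gates and spread $V$, then the spreads of its children satisfy
$$\sum_rV_r^{1/3}\lesssim\ell^{2/3}V^{1/3}.$$

*Proof:* Put $f_r(b):=\mathbf 1[r\le k_b]$. At a gate $t$ of child $r$, the pattern $f_r|_t$ gives
$$\beta_t\le A(f_r|_t)+\ell P_re_r(t).$$
Rounding at most doubles the distance from an integer, so
$$|k_t-\ell P_rf_r(t)|\le2\ell P_re_r(t).$$
Center the child at a nearest integer to $\ell\,\mathbb Ef_r$. The same rounding fact yields
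$$V_r\lesssim\ell^2\mathrm{Var}(P_rf_r)+\mathbb E_tA(f_r|_t)^2+\ell^2\|P_re_r\|^2.\tag{4}$$

Let $\kappa$ attain $V$. For $w=1,2,4,\dots$, define the *right shell* by $w\le r-\kappa<2w$ and the *left shell* by $w\le\kappa+1-r<2w$. There are $O(L)$ shells, so it suffices to treat one. For nonnegative numbers $y_r$, Hölder's inequality gives
$$\sum_{\rm shell}y_r^{1/3}\le\Big(w^2\sum_{\rm shell}y_r\Big)^{1/3}.\tag{5}$$

Choose $\Lambda\lesssim1$ such that $\sum_{r\in R_b}(1+|r-k_b|)\le\Lambda(1+\beta_b)$ always holds. Let $B$ be the set of gates with $|k_b-\kappa|\ge w/2$ or $\beta_b\ge w/(4\Lambda)$, and let $p$ be its density. Markov's inequality and Cauchy–Schwarz give
$$p\lesssim V/w^2,\qquad\mathbb E_b\big[(1+\beta_b)\mathbf 1_B\big]\lesssim V/w.\tag{6}$$

*The first two terms of (4).* On a right shell, the functions $f_r$ form an interval family supported on $B$. On a left shell, the functions $1-f_r$ do. In either case we take the zero function for $r$ outside the shell.

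By Theorem 7, these two terms sum to $\lesssim\ell^2p$ over the shell. By (5) and (6), their cube roots sum to $\lesssim\ell^{2/3}V^{1/3}$.

*The third term.* It remains to prove
$$\sum_{\rm shell}\|P_re_r\|^{2/3}\lesssim V^{1/3}.\tag{7}$$
If $w\le4\Lambda$, this follows from $\|P_re_r\|^2\le\|e_r\|^2\lesssim V$. So assume $w>4\Lambda$.

For $b\notin B$ and $r$ in the shell, we have $1+|r-k_b|>w/2>\Lambda(1+\beta_b)$, so $r\notin R_b$. Hence
$$e_r(b)\lesssim\beta_b/\ell^2+\sum_{d=1,2,4,\dots}u_{r,d}(b),$$
where $u_{r,d}(b)$ indicates that $b\in B$, $r\in R_b$, and $d\le1+|r-k_b|<2d$. The term $\beta_b/\ell^2$ contributes at most $\ell(V/\ell^4)^{1/3}$ to (7).

Fix one of the $O(L)$ values of $d$ and write $u_r:=u_{r,d}$. These functions need not form an interval family, but they are dominated by one:
$$v_r(b):=\mathbf 1\big[b\in B,\ |r-k_b|<2d\big].$$
Since $0\le P_ru_r\le P_rv_r$,
$$\|P_ru_r\|^2\le\langle P_ru_r,P_rv_r\rangle\le\mathbb Eu_r\,\mathbb Ev_r+\|P_ru_r\|\sqrt{\mathrm{Var}(P_rv_r)}.$$
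Consequently,
$$\|P_ru_r\|^2\le2\,\mathbb Eu_r\,\mathbb Ev_r+\mathrm{Var}(P_rv_r).$$

The cube roots of the variances sum to $\lesssim V^{1/3}$ by (2), (5), and (6). For the products, note that $\sum_r\mathbb Ev_r\le4d$, while (6) gives $\sum_r\mathbb Eu_r\lesssim V/(wd)$. Hölder's inequality now yields
$$\sum_{\rm shell}(\mathbb Eu_r\,\mathbb Ev_r)^{1/3}\le\Big(w\sum_r\mathbb Eu_r\sum_r\mathbb Ev_r\Big)^{1/3}\lesssim V^{1/3}.$$
This proves (7). ∎

## VII. Finishing with a Hitting Set

The early layers use the fixed wirings above. For the late layers we prepare a list of random wirings.

Say that a column has *at most $D$ defects* if, for some $\chi\in\{0,1\}$, all but $D$ of its entropies are within $N^{-4}$ of $\chi$.

**Theorem 9.** Let $M\le N$ be a power of $\ell$, and let $m\ge\sqrt M$. There are $m$ polar matrices of size $M$, with kernel $G$, such that the following holds. For every column of length $M$ with at most $D\le M$ defects, the number of leaves with entropy in $(N^{-2},1-N^{-2})$, averaged over the $m$ matrices, is $O_\ell(N^{O(\alpha)}\sqrt D)$.

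*Proof:* Replace the nondefective channels by the extreme channel of entropy $\chi$, and the others by representatives from $\mathcal N(N^{-4})$. Each leaf entropy moves by at most $N^{-3}$. This settles $D=0$. For each $D\ge1$, there are $\exp(O(D\log^3N))$ rounded columns.

Fix one rounded column. Choose every wiring in all $m$ matrices uniformly and independently. For a column $c$, put
$$\gamma_c:=\min_{\chi\in\{0,1\}}\sum_j|H_j-\chi|^\alpha.$$
Let $\Psi_i$ be the sum of $\sqrt{\gamma_c}$ over all columns at depth $i$ in all $m$ matrices. Then $\Psi_0\le m\sqrt D$.

Condition on the wirings above depth $i$, and suppose the columns at that depth have length $M'\ge\ell^2$. Fix such a column $c$, a value $\chi$ attaining $\gamma_c$, and an integer $\kappa\in[0,\ell]$. For each gate, define
$$F:=\sum_r(1+|r-\kappa|)\,\big|h_r-\mathbf 1[r\le\kappa]\big|^\alpha\le2\ell^2.$$
The indices with $|r-\kappa|<2|k-\kappa|$ contribute $O((k-\kappa)^2)$. Inequality (1), with the constant pattern $\chi$, handles the others. Thus
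$$F\lesssim(k-\kappa)^2+\sum_{j\in\rm gate}|H_j-\chi|^\alpha.\tag{8}$$

Let $F_c$ be the sum of $F$ over the gates of $c$. Since $\sum_r(1+|r-\kappa|)^{-1}=O(L)$, Cauchy–Schwarz gives
$$\sum_{c'\text{ child of }c}\sqrt{\gamma_{c'}}\lesssim\sqrt{F_c}.\tag{9}$$

Write $s$ for the total entropy entering a gate. If $\gamma_c<1$, take $\kappa=\ell\chi$. Then $(k-\kappa)^2\le4|s-\ell\chi|$, so $F_c\lesssim\gamma_c$ for every wiring.

If $\gamma_c\ge1$, first consider a gate whose inputs are sampled from $c$ with replacement. Take $\kappa$ to be a nearest integer to $\mathbb Es$. Both $\mathrm{Var}(s)$ and $\mathbb E|s-\ell\chi|$ are at most $\ell\gamma_c/M'$. Also $(k-s)^2\le|s-\ell\chi|$, and similarly for $\kappa$ and $\mathbb Es$. So (8) gives $\mathbb EF\lesssim\ell\gamma_c/M'$.

Now return to the actual wirings. Divide the gates of every column into $\ell$ equal batches. Fix a batch number and expose its gates one by one, across all columns with $\gamma_c\ge1$. A batch uses a fraction $1/\ell$ of its column. Hence each gate's conditional law is at most $(1-1/\ell)^{-\ell}\le4$ times its law under sampling with replacement.

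The variables $F/\sqrt{\gamma_c}$ in this batch lie in $[0,2\ell^2]$, and their conditional means sum to $\lesssim\Psi_i/\ell$. Using $e^z\le1+2z$ on $[0,1]$ and Markov's inequality, their sum is $\lesssim\Psi_i/\ell+\ell^2u$ except with probability $e^{-u}$.

Add up the batches, and apply (9) together with $\sqrt{F_c}\le\sqrt{\gamma_c}+F_c/\sqrt{\gamma_c}$. Except with probability $\ell e^{-u}$,
$$\Psi_{i+1}\lesssim\Psi_i+\ell^3u.$$
At the last layer, where $M'=\ell$, (F1) gives $\Psi_{i+1}\le\ell\Psi_i$.

Take $u$ to be a large constant times $D\log^3N$. A union bound then covers all depths, all $D$, and all rounded columns. So there is one choice of the $m$ matrices for which always
$$\Psi_{\rm leaves}/m=O_\ell\big(N^{O(\alpha)}(\sqrt D+D/m)\big).$$
Here $D/m\le\sqrt D$. Every leaf that was unpolarized before rounding contributes at least $N^{-3\alpha/2}$ to $\Psi_{\rm leaves}$. ∎

*Proof of Theorem 2:* Let $M$ be the largest power of $\ell$ with $M\le\min(m^2,N/\ell)$. Then $M\ge m^2/\ell$. Use the wirings of Section VI for all columns of length at least $\ell M$. Iterating Theorem 8 gives
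$$\sum_{\text{columns of length }\ell M}V^{1/3}=O_\ell\big(N^{O(\alpha)}(N/M)^{2/3}\big).$$

Consider such a column, with spread $V$ and center $\kappa$. For its $r$th child take $\chi=\mathbf 1[r\le\kappa]$. Position $b$ can be a defect only if $k_b\ne\kappa$ or $N^{-4\alpha}<e_r(b)\lesssim\beta_b$. The number of defects therefore satisfies $D\lesssim N^{8\alpha}MV$. Since $D\le M$,
$$\sqrt D\le\sqrt M\,(D/M)^{1/3}\lesssim N^{3\alpha}\sqrt M\,V^{1/3}.$$

Build the $i$th matrix by attaching the $i$th matrix of Theorem 9 to every column of length $M$. For every channel sequence, the average number of unpolarized leaves is
$$O_\ell\big(N^{O(\alpha)}\sqrt M\,(N/M)^{2/3}\big)=O_\ell\big(N^{1+O(\alpha)}(mN)^{-1/3}\big).$$
Some matrix does at least as well as the average. ∎

## VIII. Why Fewer Matrices Do Not Suffice

The adversary wants to scatter the mediocre channels over many columns, because different columns never meet again. It does so by perturbing the erasure probabilities. It cannot afford to target every column, and the perturbation itself changes which columns matter. A fixed point resolves this circularity.

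*Proof of Theorem 3:* Put $\lambda:=(N/m^2)^{1/5}\ge1$. Let $M$ be the power of $\ell$ with $\lambda^2\le M<\ell\lambda^2$. Set $K:=N/M$ and $T:=2\sqrt{\ln N}$.

Consider the columns $c$ of length $M$ in all $m$ matrices. Each entry $e$ of such a column depends on $K$ inputs, which we call its *cone*. The cones of one column partition $[N]$. Let $\Pi_c$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on each of these cones. It has rank $M$.

*Step 1: Sensitivity.* For $x\in\mathbb R^N$, erase input $j$ when $x_j+\zeta_j\ge0$, where the $\zeta_j$ are independent standard normals. This defines a sequence of erasure channels. By (F3), entry $e$ has erasure probability $z_e(x)=\mathbb Ef_e(x+\zeta)$, where $f_e$ is a monotone Boolean function on its cone. Put
$$\dot z_e:=\sum_j\partial_jz_e\ge0,\qquad Q_c:=\sum_{e\in c}\dot z_e.$$
Let $\varphi$ be the standard normal density. Since erasures are conserved, each matrix satisfies
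$$\sum_cQ_c(x)=\sum_j\varphi(x_j)\le N.\tag{10}$$

Let $a$ be the indicator of the cone of $e$, normalized to unit length, and let $\xi:=\langle a,\zeta\rangle$. Differentiating the Gaussian density gives
$$\dot z_e=\sqrt K\,\mathbb E[f_e\xi],\qquad\nabla\dot z_e=\sqrt K\,\mathbb E[f_e(\xi\zeta-a)].$$
For a unit vector $v$, the variable $\xi\langle v,\zeta\rangle-\langle v,a\rangle$ has second moment at most $2$. So $\|\nabla\dot z_e\|_2^2\le2K$. The cones are disjoint, so $Q_c$ is $\sqrt{2N}$-Lipschitz.

Truncating $\xi$ at $\pm T$ gives $\mathbb E[f_e\xi]\le T\min(z_e,1-z_e)+\varphi(T)$. Hence
$$Q_c\le2T\sqrt K\,v_c+M/N,\qquad\text{where } v_c:=\sum_{e\in c}z_e(1-z_e).\tag{11}$$

*Step 2: The fixed point.* For a vector $p=(p_c)$ with entries in $[0,1]$, define
$$S_p:=\sum_cp_c\Pi_c,\qquad\Sigma_p:=\lambda S_p(I+S_p)^{-1}.$$
Let $x$ be a centered Gaussian vector with covariance $\Sigma_p$. We have $\Sigma_p\preceq\lambda I$ and $\mathrm{tr}\,\Sigma_p\le\lambda M\sum_cp_c$.

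Suppose $p_c=1$. The map $S\mapsto I-(I+S)^{-1}$ is operator monotone, so $\Sigma_p\succeq(\lambda/2)\Pi_c$. Thus $x$ has, as an independent summand, a normal shift of each cone of $c$ with variance $\lambda/(2K)$. Along such a shift, $\dot z_e$ integrates to at most $1$. Bounding the density of the shift gives
$$\mathbb EQ_c\le Q^*:=M\sqrt{2K/\lambda}=\sqrt{2MN/\lambda}.$$

The map $p\mapsto(\min(1,\mathbb EQ_c/Q^*))_c$ is continuous, so it has a fixed point by Brouwer's theorem. At this point $\mathbb EQ_c\le Q^*$ for every $c$. This holds by definition if $p_c<1$, and by the last display if $p_c=1$. By (10), $\sum_cp_c\le mN/Q^*$, so
$$\mathrm{tr}\,\Sigma_p\le m\lambda^{3/2}\sqrt{MN}\le\sqrt\ell\,N.$$

*Step 3: Choosing the sequence.* With probability at least $1/2$, we have $\|x\|_2^2\le2\sqrt\ell N$. Jensen's inequality then gives $\sum_j\varphi(x_j)=\Omega_\ell(N)$.

As a function of a standard Gaussian vector, $Q_c$ has Lipschitz constant at most $\sqrt{2N\lambda}$. This is at most $Q^*$ because $M\ge\lambda^2$. Gaussian concentration gives
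$$\Pr[Q_c>(1+T)Q^*]\le N^{-2}.$$
There are at most $N^{3/2}$ columns. So we can fix one $x$ for which every $Q_c\le2TQ^*$, and for which $\sum_cQ_c=\Omega_\ell(N)$ in every matrix.

*Step 4: Passing to the leaves.* Fix a matrix, and put $v'_c:=(Q_c-M/N)_+/(2T\sqrt K)$. By (11) and Step 3,
$$v'_c\le v_c,\qquad v'_c\le v^*:=M\sqrt{2/\lambda},\qquad\sum_cv'_c=\Omega_\ell(\sqrt{NM}/T).$$
Note that $v^*\ge1$.

Take two independent erasure patterns, and let $\Delta_c$ be the difference between their numbers of erased entries in $c$. The entries are independent, so $\mathbb E\Delta_c^2=2v_c$ and $\mathbb E\Delta_c^4\le2v_c+12v_c^2$. By Hölder's inequality,
$$\mathbb E|\Delta_c|\ge\frac{2v_c}{\sqrt{1+6v_c}}\ge\frac{2v'_c}{\sqrt{1+6v'_c}}\ge\frac{2v'_c}{\sqrt{7v^*}}.$$

By (F3), at least $|\Delta_c|$ leaves below $c$ are erased under exactly one of the two patterns. For leaf $i$ this happens with probability $2H_i(1-H_i)$. Therefore
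$$\sum_iH_i(1-H_i)\ge\frac{\sum_cv'_c}{\sqrt{7v^*}}=\Omega_\ell\big(\sqrt N\,\lambda^{1/4}/T\big).$$
Dividing by $N$ proves the theorem. ∎

## IX. Discussion: Scope of the Results

Theorem 2 also applies to sources. For independent pairs $(X_j,Y_j)$ with $X_j$ binary, the channels $u\mapsto(u+X_j,Y_j)$ are BMS and have the same synthetic entropies as the source. In particular, one fixed matrix polarizes every sequence of independent biased coins at polynomial speed.

Theorem 2 is an existence statement. The kernel, the orderings within tuples, and the list in Section VII are chosen probabilistically, and $\ell$ must be very large.

Theorem 3 concerns polar matrices with constant-size kernels under SC decoding. It does not rule out other architectures or decoders.

## X. Conclusions

For time-varying BMS channels and a list of $N^\rho$ polar matrices, $0\le\rho\le1/2$, the best SC scaling exponent approachable with constant-size kernels lies between
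$$\frac{20}{9+2\rho}\qquad\text{and}\qquad\frac3{1+\rho}.$$
The bounds meet at $\rho=1/2$, which is therefore the exact threshold for approaching exponent $2$. They do not meet for smaller $\rho$. In particular, we leave open whether $3$ is the best exponent for a single matrix.

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[2] S. B. Korada, E. Şaşoğlu, and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," *IEEE Trans. Inf. Theory*, 2010.

[3] H. D. Pfister and R. Urbanke, "Near-optimal finite-length scaling for polar codes over large alphabets," *IEEE Trans. Inf. Theory*, 2019.

[4] A. Fazeli, H. Hassani, M. Mondelli, and A. Vardy, "Binary linear codes with optimal scaling: Polar codes with large kernels," *IEEE Trans. Inf. Theory*, 2021.

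[5] V. Guruswami, A. Riazanov, and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," *IEEE Trans. Inf. Theory*, 2022.

[6] H.-P. Wang and I. Duursma, "Polar codes' simplicity, random codes' durability," *IEEE Trans. Inf. Theory*, 2021.

[7] H.-P. Wang and V. Guruswami, "How many matrices should I prepare to polarize channels optimally fast?" arXiv, 2024.

[8] M. Alsan and E. Telatar, "A simple proof of polarization and polarization for non-stationary memoryless channels," *IEEE Trans. Inf. Theory*, 2016.

[9] H. Mahdavifar, "Polar coding for non-stationary channels," *IEEE Trans. Inf. Theory*, 2020.

[10] E. Ozyilkan, S. M. Sriramu, E. Erkip, A. B. Wagner, and J. Ballé, "SoftBinary coding: A new information-theoretic neural compression paradigm," arXiv:2606.29578, 2026.

[11] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 1978.

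[12] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, 1983.

[13] E. Upfal, "An $O(\log N)$ deterministic packet-routing scheme," *J. ACM*, 1992.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[15] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, 2015.
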